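# A SHARP THRESHOLD FOR THE TOTAL VARIATION CONSISTENCY OF REPEATED DOUBLING BY SMOTE

Claude

*Autonomous unpublished manuscript*

**Abstract.** SMOTE creates synthetic minority samples by interpolating between nearest neighbors. Known asymptotic results show that one synthetic sample resembles a real one. We ask whether synthetic samples can be reused as real ones. Start from $n$ independent observations from any density on $\mathbb R^d$. Let SMOTE double the data set again and again, keeping all earlier points and using $K(N)$ neighbors when there are $N$ points. Assume that $K$ is nondecreasing and $\limsup K(2N)/K(N)<2$. The empirical distributions converge to a random limit. We prove that, as $n\to\infty$, the total variation distance from this limit to the true distribution tends in probability to $0$ if $\sum_N 1/(NK(N))<\infty$, and to $1$ otherwise. For constant $K$ the limit is almost surely singular. We also find the exact limiting distance for $n$-dependent schedules that obey a uniform version of the growth condition and start from $K_0$ neighbors, where $K_0\to\infty$ and $K_0/n\to0$.

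2020 *Mathematics Subject Classification.* Primary 62G20; Secondary 60G57, 60G30, 62G07.

*Key words and phrases.* SMOTE, nearest neighbors, total variation, model collapse, imbalanced data.

## 1. Introduction

The Synthetic Minority Over-sampling Technique (SMOTE) [6] enlarges a minority class with random points on the segments between neighboring observations. These points are then handled as if they were data. The main task of the theory is to decide how far this is justified.

Kamalov [14] studied the question on the line through order statistics. Under support and moment conditions, a synthetic point converges in mean to the order statistic that seeded it, and its expectation converges to the population mean. The second result comes from a telescoping sum, which bounds the bias by a multiple of the expected range divided by the sample size. Such errors are summable when the sample keeps doubling.

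This suggests a demanding test of synthetic data: return them to SMOTE as input, and continue forever. Let the original $n$ observations have law $P$, with an arbitrary density on $\mathbb R^d$. Let round $g=0,1,\dots$ double the data set using $K_g$ neighbors, and let $\mu_\infty$ be the limit of the empirical distributions. We prove three results.

(1) **A Sharp Threshold.** Let $K_g=K(2^gn)$, where $K$ is nondecreasing and $\limsup K(2N)/K(N)<2$. As $n\to\infty$, in probability,
$$d_{TV}(\mu_\infty,P)\to\begin{cases}0&\text{if }\sum_N 1/(NK(N))<\infty,\\ 1&\text{otherwise.}\end{cases}$$
Thus $(\log N)^{1+\varepsilon}$ neighbors recover every density, and $\log N$ neighbors recover none.

(2) **The Exact Transition.** Suppose that $K_0\to\infty$, $K_0/n\to0$ and $K_g\le K_{g+1}\le\vartheta K_g$ for a fixed $\vartheta<2$. If $\sum_g1/K_g\to\Sigma\in[0,\infty]$, then
$$d_{TV}(\mu_\infty,P)\to2\Phi\big(\tfrac12\sqrt{c_d\Sigma}\big)-1\quad\text{in probability}.$$
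Here $\Phi$ is the standard normal distribution function, and $c_d$ is an explicit constant that depends only on the dimension.

(3) **Collapse for a Fixed Number of Neighbors.** If $K_g$ is constant, as with the default value $5$, then $\mu_\infty$ is almost surely singular for every $n>K_0$.

No smoothness, support or moment condition is needed. For $d\ge2$, the law of a SMOTE point given the current data lies on finitely many segments, so its total variation distance from $P$ is $1$ in every round. Above the threshold, the limit is nevertheless a consistent estimator in total variation. Below it, the limit still converges weakly to $P$, and has the correct asymptotic mean when the support is bounded. These two criteria therefore cannot detect the failure.

## 2. SMOTE

This section defines the process and reviews earlier work.

### 2.1. Iterated SMOTE Algorithm.

Let $S_0\subset\mathbb R^d$ consist of $n$ distinct points, and put $N_g=2^gn$. Ties between distances are broken by any fixed measurable rule.

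**Algorithm 1** Repeated doubling by SMOTE

> **for** $g=0,1,2,\dots$
>
> 1. Independently $N_g$ times, choose $x$ uniformly in $S_g$, choose $y$ uniformly among the $K_g$ nearest neighbors of $x$ in $S_g\setminus\{x\}$, and generate $x+\theta(y-x)$ with $\theta\sim\text{Uniform}(0,1)$.
> 2. Add these $N_g$ points to $S_g$ to obtain $S_{g+1}$.

All points are almost surely distinct. We assume throughout that $1\le K_0<n$ and, for a fixed $\vartheta\in(1,2)$,
$$K_g\le K_{g+1}\le\vartheta K_g.\tag{2.1}$$
Let $\nu_g$ be the counting measure of $S_g$, let $\mu_g=\nu_g/N_g$, and let $\mathcal F_g$ be the history up to $S_g$. Given $\mathcal F_g$, each new point has law $T\nu_g/N_g$, where
$$T\nu(\phi)=\frac1K\sum_x\ \sum_{y\text{ neighbor of }x}\int_0^1\phi(x+\theta(y-x))\,d\theta$$
and $K=K_g$. We write $R(x)$ for the distance from $x$ to its $K$th neighbor.

Lebesgue measure is denoted by $\mathcal L$ or $|\cdot|$, and $\omega$ is the volume of the unit ball. The natural length in generation $g$ is $r_g=(K_g/(\omega N_g))^{1/d}$. By Equation 2.1,
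$$2^{-1/d}\le r_{g+1}/r_g\le(\vartheta/2)^{1/d}<1.\tag{2.2}$$

### 2.2. Existing Literature.

Elreedy et al. [9] derived the density of one SMOTE point, averaged over the data. Sakho et al. [19] proved that this averaged law converges to $P$ when $K/n\to0$. The one-dimensional results of [14] were developed further in [15], where small $K$ is recommended. Risk bounds for classifiers trained after SMOTE appear in [1, 23]. These works concern a single round. Ma et al. [18] point out that the singularity of SMOTE puts it outside guarantees based on total variation.

Training a generator on its own output can cause model collapse [20]. Keeping all earlier data prevents collapse in several settings [10, 17], though not in all [3]. The closest processes to ours are kernel density estimates fed with their own samples, whose limits are studied in [4, 7, 12]. There the perturbation has a prescribed kernel. In SMOTE both its length and its direction come from the current points, so the evolution is nonlinear and its stability must be proved. Our series test is analogous to Kakutani's dichotomy for product measures [13], although no product structure is available here.

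The proofs borrow Stone's cone argument [21], the Jacobian argument of Katz and Rogers [16], and Barron's representation of a function by half-spaces [2]. The repeated improvement of an exponent in Theorem 3.5 is a device familiar from local laws for random matrices.

## 3. Main results

We first construct $\mu_\infty$. We then linearize SMOTE around a uniform configuration and show that local uniformity persists. Finally, we compute the variance of the logarithm of the limiting density. Constants $C$ may change from line to line and never depend on $n$ or on the generation.

The first lemma is a local, multivariate counterpart of the telescoping bound in [14].

**Lemma 3.1.** *Let $\phi=w^d$, where $w\ge0$ vanishes outside a ball $B$ of radius $r$ and is $O(1/r)$-Lipschitz. Put $y=K_g+\nu_g(\phi)$. Then*
$$|T\nu_g(\phi)-\nu_g(\phi)|\le CK_g^{1/d}y^{1-1/d}.\tag{3.1}$$
*Almost surely $\mu_g$ converges weakly to a probability measure $\mu_\infty$, and*
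$$\mathbb E\big[|N_g\mu_\infty(\phi)-\nu_g(\phi)|\,\big|\,\mathcal F_g\big]\le CK_g^{1/(2d)}y^{1-1/(2d)}.\tag{3.2}$$
*Equation 3.2 also holds for every $O(1/r)$-Lipschitz $\phi$ supported in $B$, with $y=K_g+\nu_g(2B)$.*

*Proof.* Scale so that $r=1$. Each open ball $B(x,R(x))$ contains at most $K_g$ points of $S_g$. Any point $z$ lies in at most $CK_g$ of these balls. To see this, cover space by $C$ cones at $z$ of angular diameter at most $\pi/3$. Among the centers in one cone whose balls contain $z$, the ball of the farthest contains all the others.

Only seeds whose closed balls meet $B$ contribute to Equation 3.1. Each such ball contains a ball of radius $t(x)=\min(R(x),1)$ inside $3B$. Hence $\sum t(x)^d\le CK_g$ over these seeds. Along a segment from $x$, the function $\phi$ changes by at most $C(w(x)^{d-1}t(x)+t(x)^d)$. Hölder's inequality gives Equation 3.1.

Let $y_a=2^{-a}\nu_{g+a}(\phi)$. Given $\mathcal F_{g+a}$, the mean and variance of $y_{a+1}-y_a$ are bounded in absolute value by
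$$C(\vartheta/2)^{a/d}K_g^{1/d}(K_g+y_a)^{1-1/d}\quad\text{and}\quad C2^{-a}(K_g+y_a),$$
respectively. The first bound gives $\mathbb E[K_g+y_a\mid\mathcal F_g]\le Cy$ for all $a$. Therefore
$$\sum_a\mathbb E\big[|y_{a+1}-y_a|\,\big|\,\mathcal F_g\big]\le C\big(K_g^{1/d}y^{1-1/d}+y^{1/2}\big)\le CK_g^{1/(2d)}y^{1-1/(2d)}.$$
A general Lipschitz $\phi$ is the difference of the two admissible functions $w^d+\phi$ and $w^d$, where $w$ is a large constant on $B$ and vanishes outside $2B$. All points stay in the convex hull of $S_0$, so weak convergence and Equation 3.2 follow. □

Finer estimates require a suitable class of test sets. Let $\mathcal A_k$, the sets of *complexity* $k$, consist of the Boolean combinations of at most $k$ polynomial inequalities of degree at most $k$. We use the following standard facts about such semialgebraic sets [8].

- A fixed first-order formula applied to sets of bounded complexity defines a set of bounded complexity, uniformly in real parameters.
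- The number of connected components is bounded in terms of the complexity, and $\mathcal A_k$ has finite VC dimension.
- A semialgebraic family of nonempty sets has a selection of bounded complexity, and semialgebraic maps are $C^1$ off a null set.

By Wongkew's theorem [22], the boundary of a set in $\mathcal A_k$ meets $O(\delta^{1-d})$ cubes of a $\delta$-grid inside a unit ball. Constants may now depend on the complexities involved.

For a bounded $A\in\mathcal A_k$, put
$$\Theta_x(y)=\int_0^11_A(x+\theta(y-x))\,d\theta,\qquad\Theta^*(x)=\sup_y\Theta_x(y).$$
A line meets $A$ in boundedly many intervals, so both functions are semialgebraic of bounded complexity. The next lemma adapts the argument of [16]. It is essential that its exponent does not depend on $k$.

**Lemma 3.2.** *For $0<t\le1$ we have $|\{\Theta^*>t\}|\le Ct^{-d-1}|A|$.*

*Proof.* Divide $[0,1]$ into $\lceil C/t\rceil$ equal intervals $I$. Let $E_I$ be the set of $x$ for which some $y$ satisfies $x+\theta(y-x)\in A$ for all $\theta\in I$. These sets cover $\{\Theta^*>t\}$.

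Select $y=y(x)$ semialgebraically on $E_I$. The fibers of the map $x\mapsto x+\theta(y(x)-x)$ have boundedly many isolated points. By the area formula,
$$\int_{E_I}\big|\det\big(\mathrm{Id}+\theta(Dy(x)-\mathrm{Id})\big)\big|\,dx\le C|A|\qquad(\theta\in I).$$
The determinant is a polynomial in $\theta$ of degree at most $d$, equal to $1$ at $\theta=0$. Its average modulus over $I$ is therefore at least $|I|^d/C$. Hence $|E_I|\le Ct^{-d}|A|$. Summing over $I$ completes the proof. □

Let $\mathsf B$ be uniform in the unit ball and independent of $\theta$. Let $p_0,p_1,p_2$ be the laws of $\mathsf B$, $\theta\mathsf B$ and $\theta\mathsf B/|\mathsf B|$. Define
$$\kappa=2p_1-p_0*p_2,\qquad\alpha=1/(d+2),$$
and let $\kappa^h$ be the image of $\kappa$ under dilation by $h$. Convolution with $\kappa^h$ is the derivative of SMOTE at a uniform configuration.

**Lemma 3.3.** *For each $k$ there is a $k'$ with the following property. Let $\nu$ be the counting measure of a finite set, let $\lambda=K/(\omega h^d)$, and put $u=\nu-\lambda\mathcal L$. Let $\epsilon\ge K^{-1/2}$ be sufficiently small, and write $\langle A\rangle=(|A|/h^d+\epsilon)^\alpha$. Let $A\in\mathcal A_k$ lie in $B(z,h)$, and let $A'$ range over the sets of $\mathcal A_{k'}$ in $B(z,5h)$.*

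*(i) If $|u(A')|\le K\epsilon$ for all $A'$, then $\big|T\nu(A)-\lambda|A|\big|\le CK\epsilon\langle A\rangle$.*

*(ii) If $|u(A')|\le K\epsilon\langle A'\rangle$ for all $A'$, then $\big|T\nu(A)-\lambda|A|-(\kappa^h*u)(A)\big|\le CK\epsilon^{1+\alpha^2}$.*

*Proof.* Take $z=0$ and $h=1$, and divide all measures by $K$. Thus $\nu=\ell+u$ with $\ell=\mathcal L/\omega$.

A neighbor ball of radius greater than $2$ that meets $B(0,1)$ contains an open ball of radius $2$ inside $B(0,5)$. That ball has $\nu$-mass greater than $1$, which is impossible. So only seeds with $|x|\le3$ matter. For these, counting points in $B(x,1\pm C\epsilon)$ gives $|R(x)-1|\le C\epsilon$.

Let $B_x$ be the closed unit ball about $x$. Let $\varsigma_x$ be the restriction of $\nu$ to $x$ and its neighbors, minus the restriction of $\nu$ to $B_x$. This measure has one sign, is supported between the radii $1$ and $R(x)$, and has mass $-u(B_x)+1/K$. Put $F(x)=u(\Theta_x1_{B_x})$. Since $\Theta_x(y)1_{B_x}(y)$ is symmetric in $x,y$ and has $\ell\otimes\ell$-integral $\ell(A)$,
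$$T\nu(A)-\ell(A)=(\nu+\ell)(F)+\int_{|x|\le3}\varsigma_x(\Theta_x)\,\nu(dx)+O(\epsilon^2).\tag{3.3}$$

(i) Integrating over the level sets of $\Theta_x$ gives $|F(x)|\le\epsilon\Theta^*(x)$. Also $|\varsigma_x(\Theta_x)|\le2\epsilon\Theta^*(x)$. By Lemma 3.2 and the hypothesis,
$$(\nu+\ell)(\Theta^*1_{B(0,3)})\le C(t+t^{-d-1}|A|+\epsilon).$$
Take $t=\min(1,\langle A\rangle)$.

(ii) The annulus supporting $\varsigma_x$ has volume $O(\epsilon)$, and its boundary spheres have $\nu$-mass $O(\epsilon^{1+\alpha})$. So we may replace $\nu$ by $\ell$ on this annulus, in both $\varsigma_x(\Theta_x)$ and $\varsigma_x(1)$, at a cost $O(\epsilon^{1+\alpha})$. Near radius $1$ the function $\Theta_x$ is Lipschitz along rays from $x$, and its average over $\partial B_x$ is $p_2(A-x)$. Hence
$$\varsigma_x(\Theta_x)=-F'(x)+O(\epsilon^{1+\alpha}),\qquad F'(x):=u(B_x)\,p_2(A-x).$$
The right side of Equation 3.3 is therefore $\ell(2F-F')+u(F-F')+O(\epsilon^{1+\alpha})$. By Fubini's theorem, its first term is $(\kappa*u)(A)$.

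It remains to bound $u(F-F')$. Both functions are $O(\epsilon)$ and vanish outside $B(0,2)$. We have
$$F(x)=\int_0^1u\big(\{y\in B_x:(1-\theta)x+\theta y\in A\}\big)\,d\theta.$$
Moving $x$ by $O(\delta)$ changes the set inside by volume $O(\delta/\theta)$. So $F$ changes by $O(\epsilon(\delta+\epsilon)^\alpha)$. The same holds for $F'$, because the density $|z|^{1-d}1_{|z|\le1}/(d\omega)$ of $p_2$ has $L^1$ modulus of continuity $O(\sqrt\delta)$. Replacing $F-F'$ by a constant on each cube of a $\delta$-grid gives
$$|u(F-F')|\le C\epsilon(\delta+\epsilon)^\alpha+C\delta^{-d}\epsilon^2.$$
Take $\delta=\epsilon^\alpha$. □

We turn to many linearized rounds. The signed measure $\kappa$ is symmetric, has mass $1$, and is supported in $B(0,2)$. It satisfies
$$|\kappa|(B(z,r))\le C\sqrt r,\qquad|\hat\kappa(\xi)-1|\le C|\xi|,\qquad|\hat\kappa(\xi)|\le C/(1+|\xi|).\tag{3.4}$$
The first bound follows from the density of $p_2$ and the density $\omega^{-1}\int_{|z|}^1\theta^{-d}d\theta$ of $p_1$. For the last, $|\xi|\hat p_1(\xi)$ and $|\xi|\hat p_2(\xi)$ are the integrals over $[0,|\xi|]$ of the radial Fourier transforms of the ball and the sphere. These Bessel integrals are bounded.

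Fix $\Lambda>1$, on which constants may also depend. For $\rho\in[1/\Lambda,\Lambda]$, let $\kappa_a=\kappa^h$ with $h=\rho^{-1/d}r_a$, and put
$$H_{i,g}=(\delta_0+\kappa_i)*\cdots*(\delta_0+\kappa_{g-1}),\qquad H_{g,g}=\delta_0.$$
A *cap* is the intersection of a ball and a half-space. A function has *weight* $w$ over a family of sets if it is an integral of their indicators against a signed measure of total variation at most $w$.

**Lemma 3.4.** *Let $w=C(g-i+1)^{d+2}K_g/K_i$, and let $A,B$ have diameter $O(r_g)$.*

*(i) $|\hat H_{i,g}(\xi)|\le C2^{\#\{a\in[i,g):\ r_a|\xi|<1\}}$.*

*(ii) $H_{i,g}*1_A$ has weight $w$ over caps and translates of $A$, all within $Cr_i$ of $A$.*

*(iii) Let $\phi=1_A-t1_B$ have integral zero, with $t=O(1)$ and $A,B\subset B(o,W)$, $W\ge r_g$. Then $|H_{i,g}*\phi(z)|\le Cw\min\{1,(W/|z-o|)^{1/2}\}$.*

*Proof.* Part (i) follows from Equations 2.2 and 3.4 by summing geometric series.

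For (ii), expand the product. Each term with at most $d+1$ factors $\kappa_a$ has bounded total variation and contributes translates of $A$. Group the remaining terms by their $d+2$ smallest indices $a<\dots<b$. A group has the form $\Gamma=\kappa_a*\cdots*\kappa_b*H_{b+1,g}$. It is supported in $B(0,Cr_a)$, and
$$|\hat\Gamma(\xi)|\le C2^{g-b}(1+r_a|\xi|)^{-1}(1+r_b|\xi|)^{-d-1}.$$
Consequently,
$$r_g^d\int(1+r_a|\xi|)|\hat\Gamma(\xi)|\,d\xi\le C2^{g-b}(r_g/r_b)^d\le CK_g/K_i.\tag{3.5}$$
On a ball of radius $Cr_a$, a sinusoid of frequency $\xi$ has weight $C(1+r_a|\xi|)$ over caps, by the fundamental theorem of calculus. Fourier inversion and $|\hat1_A|\le Cr_g^d$ show that $\Gamma*1_A$ has weight $CK_g/K_i$. There are at most $C(g-i+1)^{d+2}$ terms and groups.

For (iii), part (ii) covers $|z-o|\le2W$. Otherwise, only terms and groups whose smallest index satisfies $r_a\ge|z-o|/C$ contribute. Such a term is at most $C(r_g/r_a)^{1/2}$ by Equation 3.4. Such a group is at most $C(W/r_a)K_g/K_i$ by Equation 3.5, since $|\hat\phi(\xi)|\le Cr_g^dW|\xi|$. □

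From here through Theorem 3.7, $S_0$ is an i.i.d. sample from a law $P$ with density $f$, and $K_0\to\infty$, $K_0/n\to0$. Fix a Lebesgue point $x$ of $f$ with $3/\Lambda<f(x)<\Lambda/3$.

We measure accuracy by a slowly changing parameter $L_g$. Choose $L_0\to\infty$ so slowly that
$$L_0\le\min(K_0,n/K_0),\qquad\int_{B(x,L_0^{10}r_0)}|f-f(x)|\le r_0^d/L_0,\tag{3.6}$$
and set $L_{g+1}=\min\{K_{g+1},(1+1/\log L_0)L_g\}$. For large $n$, the sequence $L_g$ is nondecreasing and $L_g\le\min(K_g,N_g/K_g)$. Moreover, $L_i=L_g^{1+o(1)}$ whenever $|i-g|=O(\log L_g)$. We write $\lesssim$ for an inequality up to a factor $L_g^{o(1)}$, where $g$ is the generation under discussion. All $o(1)$ terms refer to $n\to\infty$ and are uniform in $g$.

Fix a center $o$ with $|o-x|\le Cr_0$, and put $W_g=L_g^9r_g$. Define
$$U_g=B(o,W_g),\qquad U'_g=B\big(o,\tfrac12(W_g+W_{g+1})\big),\qquad\rho_g=\nu_g(B(o,r_g))/K_g.$$
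Both inclusions in $U_{g+1}\subset U_g'\subset U_g$ have margins much larger than $r_g$. A *$g$-cell* is a subset of $U_g$ of diameter at most $r_g$. Sets of diameter $O(r_g)$ will be cut into $O(1)$ cells by a grid without further comment. Let
$$e_k(g)=K_g^{-1}\sup\big\{\big|\nu_g(A)-\rho_gN_g|A|\big|:\ A\in\mathcal A_k\text{ is a $g$-cell}\big\}.$$

The sampling noise is $M_g=\nu_{g+1}-\nu_g-T\nu_g$. We include the real data by setting $\nu_{-1}=0$, $T\nu_{-1}=nP$, $U'_{-1}=U_0$ and $\rho_{-1}=f(x)$. For any fixed $k_0$, with probability at least $1-K_g^{-2}$,
$$|M_{g-1}(A)|\le C\log\big(K_g+T\nu_{g-1}(U'_{g-1})\big)\big(1+T\nu_{g-1}(A)\big)^{1/2}\tag{3.7}$$
for all $A\in\mathcal A_{k_0}$ contained in $U'_{g-1}$.

To obtain this, apply Bernstein's inequality to the number $m$ of new points in $U'_{g-1}$. Given $m$ and the past, these points are i.i.d. with some law $P'$. By the relative VC inequality [5, Theorem 5.1], with probability $1-\delta$ every count differs from $mP'(A)$ by at most $C(\sqrt{mP'(A)t}+t)$, where $t=\log((m+2)/\delta)$. Take $\delta=K_g^{-3}$.

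Call generation $g$ *regular* if Equation 3.7 holds and
$$\rho_g\in[1/\Lambda,\Lambda],\qquad\nu_g(B(o,L_g^{-3}r_g))\le K_g/L_g.\tag{3.8}$$
Let $\Omega_g$ be the event that generations $0,\dots,g$ are regular. Let $s_g=O(\log L_g)$ be the least integer with $(\vartheta/2)^{s_g/d}\le L_g^{-14}$, and put $\gamma=1/(2+\alpha^2)$. The following stability statement is deterministic.

**Theorem 3.5.** *For each $k$ there is a $k_0$ such that the following holds for large $n$. Suppose that all generations before $g$ are regular and that Equation 3.7 holds at $g$. Then*
$$e_k(g)\le L_g^{-\gamma},\qquad|\rho_g-\rho_{g-1}|\lesssim L_g^{-\gamma}.$$
*Suppose also that $l=g-s_g>0$, and define $H$ with $\rho=\rho_l$. For a $g$-cell $A\in\mathcal A_k$, put $\phi_A=1_A-|A|(\omega r_g^d)^{-1}1_{B(o,r_g)}$. Then, for some $\eta=\eta(d)\in(0,1/2)$,*
$$\nu_g(\phi_A)=\sum_{i=l}^{g-1}M_i(H_{i+1,g}*\phi_A)+O(K_gL_g^{-1/2-\eta}).\tag{3.9}$$

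*Proof.* We may assume $k\ge2d+2$. Let $\gamma_0=1/(4d+4)$ and $\gamma_{t+1}=\min\{(1+\alpha^2/2)\gamma_t,\gamma\}$. Choose $t^*$ with $\gamma_{t^*-1}=\gamma$. Put $k_{t^*}=k$. Going downward, choose $k_t>k_{t+1}$ large enough to allow two applications of Lemma 3.3, with the accompanying cuts by grids. We prove by induction on $g$ that
$$e_{k_t}(g)\le L_g^{-\gamma_t}\qquad(0\le t\le t^*).\tag{3.10}$$
The case $g=0$ follows from Equations 3.6 and 3.7, which give
$$\big|\nu_0(A)-nf(x)|A|\big|\lesssim K_0L_0^{-1/2}\big(|A|/r_0^d+1/L_0\big)^{1/2}\tag{3.11}$$
for $0$-cells. For $g>0$, write $L=L_g$, $s=s_g$, $l=\max(0,g-s)$ and $\rho=\rho_l$. Fix $t<t^*$ and put $\epsilon=L^{-\gamma_t}$.

*Step 1: one round.* Let $\max(0,g-2s)\le i<g$. The induction hypothesis, Lemma 3.3(i) and Equation 3.7 give, for $i$-cells in $U_i'$,
$$\big|T\nu_i(A)-\rho_iN_i|A|\big|\lesssim K_i\epsilon\,(|A|/r_i^d+\epsilon)^\alpha,\qquad|M_i(A)|\lesssim K_iL^{-1/2}(|A|/r_i^d+\epsilon)^{1/2}.\tag{3.12}$$
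Here we used $K_i^{-1/2}\log K_i\lesssim L^{-1/2}$. Applying these bounds and Equation 3.10 to $B(o,r_{i+1})$ gives $|\rho_{i+1}-\rho_i|\lesssim\epsilon$. Hence $|\rho_i-\rho|\lesssim\epsilon$ throughout this range.

*Step 2: small sets.* Put $u_i=\nu_i-\rho N_i\mathcal L$. For $l\le i<g$ and $i'=\max(0,i-s)$,
$$u_i=u_{i'}+\sum_{a=i'}^{i-1}\big(T\nu_a-\rho N_a\mathcal L+M_a\big).$$
Evaluate this on an $i$-cell $A$. If $i'>0$, then $U_i\subset B(o,L^{-5}r_{i'})$, so Equation 3.8 gives $|u_{i'}(A)|\lesssim K_i/L$. If $i'=0$, use Equation 3.11. The sum has $O(\log L)$ terms, each controlled by Step 1. We obtain
$$|u_i(A)|\lesssim K_i\epsilon\,(|A|/r_i^d+\epsilon)^\alpha.$$
Lemma 3.3(ii) now yields
$$u_{i+1}=(\delta_0+\kappa_i)*u_i+M_i+E_i,$$
where $|E_i(A)|\lesssim K_i\epsilon^{1+\alpha^2}$ for sets $A\subset U'_i$ of complexity $k_{t+1}$ and diameter $O(r_i)$.

*Step 3: propagation.* For a $g$-cell $A\in\mathcal A_{k_{t+1}}$, iteration gives
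$$\nu_g(A)-\rho_gN_g|A|=u_g(\phi_A)=u_l(H_{l,g}*\phi_A)+\sum_{i=l}^{g-1}(M_i+E_i)(H_{i+1,g}*\phi_A).$$
By Lemma 3.4(ii), the $E_i$ terms total $\lesssim K_g\epsilon^{1+\alpha^2}$, and the $M_i$ terms total $\lesssim K_gL^{-1/2}$.

The function $H_{l,g}*\phi_A$ has integral zero, so the first term does not depend on the multiple of $\mathcal L$ subtracted from $\nu_l$. If $l=0$, it is $\lesssim K_gL^{-1/2}$ by Equation 3.11 and Lemma 3.4(ii). If $l>0$, the support of $H_{l,g}*\phi_A$ contains $O(K_l)$ points of $S_l$. At most $K_l/L_l$ of them lie within $L^{-3}r_l$ of $o$, and $W_g\le L^{-5}r_l$. So Lemma 3.4(iii) shows that the first term is $\lesssim K_g/L$.

Thus $e_{k_{t+1}}(g)\lesssim\epsilon^{1+\alpha^2}+L^{-1/2}$. This proves Equation 3.10 for the indices $1,\dots,t^*$.

*Step 4: returning to the largest complexity.* Approximate a $g$-cell of complexity $k_0$ from inside and outside by cubes of side $\delta r_g$, intersected with $U_g$. This gives
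$$e_{k_0}(g)\le C(\delta+\delta^{-d}L^{-\gamma}).$$
With $\delta=L^{-\gamma/(d+1)}$ the right side is at most $L^{-\gamma_0}$, and the induction is complete.

The remaining assertions are Steps 1 and 3 with $t=t^*-1$, since $\gamma(1+\alpha^2)>1/2$. □

To read off the density of $\mu_\infty$, we use an auxiliary random walk. Let $\beta$ be a smooth radial probability density supported in the unit ball. Let $V_0,V_1,\dots$ be i.i.d. with density $\beta$, independent of the SMOTE run. Put $Y_0=x$ and $Y_{j+1}=Y_j+r_jV_j$. From now on, the center is $o=Y_\infty$.

Let $\chi_j$ be the density of $Y_\infty-Y_j$. It is supported in $B(0,Cr_j)$, and its derivatives of order $m$ are $O(r_j^{-d-m})$. For $|v|\le1$ define
$$\chi_{j,v}=\chi_{j+1}(\cdot-Y_j-r_jv),\qquad D_{j,v}=\mu_\infty(\chi_{j,v}),\qquad D_j=\mu_\infty(\chi_j(\cdot-Y_j)).$$
Then $D_{j+1}=D_{j,V_j}$ and $D_j=\int D_{j,v}\beta(v)\,dv$. So $D_j$ is a nonnegative martingale given the run. By Lebesgue's differentiation theorem it converges almost surely to $D_\infty=f_\infty(Y_\infty)$, where $f_\infty$ is the density of the absolutely continuous part of $\mu_\infty$.

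The constant of the introduction is
$$c_d=\frac{\omega}{4(2\pi)^d}\int_{\mathbb R^d}\Pi(\xi)^2\,d\xi,\qquad\Pi(\xi)=\prod_{a\ge1}\frac{1+\hat\kappa(2^{-a/d}\xi)}2,\tag{3.13}$$
where $\hat\kappa(\xi)=\int e^{i\xi\cdot z}\kappa(dz)$. It is positive and finite, because $\Pi$ is continuous, $\Pi(0)=1$, and $|\Pi(\xi)|\le C(1+|\xi|)^{-d}$ by Equation 3.4.

**Lemma 3.6.** *Let $1\le J=J_n\le\infty$ satisfy $\sum_{j<J}1/K_j=O(1)$. Let $\tau$ be the minimum of $J$ and the first $j$ with $D_j\notin[2/\Lambda,\Lambda/2]$. Put $\sigma_j^2=\int(D_{j,v}/D_j-1)^2\beta(v)\,dv$. Then, in probability,*
$$D_0\to f(x),\qquad\sum_{j<\tau}\big(\sigma_j^2-c_d/K_j\big)\to0.$$
*With probability tending to $1$, we also have $|D_{j,v}/D_j-1|\le L_0^{-1/3}$ for all $j<\tau$ and $|v|\le1$.*

*Proof.* Let $G=G(j)$ be the first generation with $r_G\le L_j^{-8}r_j$, and put $l=l(j)=G-s_G$. Both $G-j$ and $j-l$ are $O(\log L_j)$, and when $l>0$ both tend to infinity. The window $U_G$ has radius at least $L_jr_j/C$.

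Call $g$ *lagging* if $g=0$ or $L_g<K_g$. At each lagging $g>0$, the parameter $L_g$ grows by the factor $1+1/\log L_0$. Hence the sum of $L_g^{-1/2}$ over lagging generations is $O(L_0^{-1/2}\log L_0)$. In particular, $\sum_{j<J}1/L_j=O(1)$.

Call $j$ *typical* if $l>0$ and no generation in $[l,G]$ is lagging. A lagging $g$ makes only $O(\log L_g)$ indices atypical, so
$$\sum_{j\text{ atypical}}L_j^{-2/3}\to0.\tag{3.14}$$

*Step 1: regularity.* We exclude three kinds of events, for $j<J$ and $g\le\sup_{j<J}G(j)$.

(a) Equation 3.7 fails at $g$. This has probability at most $L_g^{-2}$.

(b) We have $\nu_g(B(Y_g,Cr_g))\le C'K_g$, but the second condition in Equation 3.8 fails. Given the run and $Y_g$, the center $o$ has density $O(r_g^{-d})$. So the count in Equation 3.8 has mean $O(K_gL_g^{-3d})$, and this event has probability $O(L_g^{-2})$.

(c) The event $\Omega_G$ holds, but $\sup_v|(\mu_\infty-\mu_G)(\chi_{j,v})|>1/L_j$. On $\Omega_G$, Theorem 3.5 gives $\nu_G(B(o,Cr_j))=O(N_Gr_j^d)$. By Equation 3.2, the conditional mean of $|(\mu_\infty-\mu_G)(\chi_{j,v})|$ is at most $C(r_G/r_j)^{1/2}\le CL_j^{-4}$. The same holds for the derivatives in $v$ of order at most $d$. The Sobolev embedding $W^{d,1}\subset L^\infty$ and Markov's inequality bound the probability by $O(L_j^{-3})$.

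The total probability of these events tends to $0$.

By the Fourier argument of Lemma 3.4, $\chi_{j,v}$ has weight $O(r_j^{-d})$ over caps of radius $Cr_j$. It therefore has weight $O(r_G^{-d})$ over $G$-cells. On $\Omega_G$ and off the excluded events, Theorem 3.5 gives
$$\sup_v|D_{j,v}-\rho_G|\lesssim L_j^{-\gamma}.\tag{3.15}$$

Off the excluded events, regularity can end only by $\rho_g$ leaving $[1/\Lambda,\Lambda]$. Over $O(\log L_g)$ generations, $\rho_g$ moves by $o(1)$. Hence $\Omega_{G(0)}$ holds and $D_0=f(x)+o(1)$. If $\Omega_{G(j)}$ holds and $j+1<\tau$, then Equation 3.15 places $\rho_{G(j)}$ well inside the interval, so $\Omega_{G(j+1)}$ holds. Thus $\Omega_{G(j)}$ and Equation 3.15 hold for all $j<\tau$.

This proves the first and last assertions. By Equations 3.14 and 3.15, atypical indices contribute $o(1)$ to the sum in the second.

*Step 2: the linear term.* Condition on the walk. Let $j$ be typical, and write $K=K_j$ and $\rho=\rho_l$. On $[l,G]$ we have $K_i=L_i=K^{1+o(1)}$ and $r_{i+1}/r_i=2^{-1/d}+o(1)$. Put
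$$\psi=\chi_{j,v}-\chi_j(\cdot-Y_j),\qquad\phi_i=N_G^{-1}H_{i+1,G}*\psi,\qquad I_{j,v}=\sum_{i=l}^{G-1}1_{\Omega_i}M_i(\phi_i).$$
Since $\int\psi=0$, the indicators $1_A$ in a representation of $\psi$ can be replaced by the functions $\phi_A$. So Equation 3.9 gives, for $j<\tau$ and off the excluded events,
$$D_{j,v}-D_j=I_{j,v}+O(K^{-1/2-\eta}).\tag{3.16}$$

For $i\ge j-1$, Lemma 3.4(i) and Fourier inversion show that $\phi_i$ has weight $C2^{j-i}/K$ over caps of radius $Cr_j$. Each such cap splits into $O(2^{i-j})$ $i$-cells. For $i<j-1$, apply Lemma 3.4(ii) to $\phi_i=H_{i+1,j}*\phi_{j-1}$. In both cases, $\phi_i$ has weight $\lesssim K^{-1}$ and $\phi_i^2$ has weight $\lesssim K^{-2}$, over $i$-cells in $U'_i$ of a fixed complexity.

We take $k$ in Theorem 3.5 large enough for Lemma 3.3(i) to apply to these cells. On $\Omega_i$ they then satisfy $T\nu_i(A)=\rho N_i|A|+O(K^{2/3})$. Since $N_i\ge K_i^2$, on $\Omega_i$ we get
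$$\operatorname{Var}(M_i(\phi_i)\mid\mathcal F_i)=T\nu_i(\phi_i^2)-\frac{T\nu_i(\phi_i)^2}{N_i}=\rho N_i\int\phi_i^2+O(K^{-5/4}).\tag{3.17}$$

*Step 3: its variance.* Let $Q_j=\rho^{-2}\int I_{j,v}^2\beta(v)\,dv$, with $Q_j=0$ off $\Omega_l$. Define $\bar Q_j$ in the same way, replacing $I_{j,v}^2$ by the sum of the conditional variances of its terms. Then $\mathbb E[Q_j-\bar Q_j\mid\mathcal F_l]=0$.

We have $\int|\hat\psi|^2\beta(v)\,dv=\hat\chi_{j+1}^2-\hat\chi_j^2$. Equation 3.17 and Plancherel's theorem give $K\bar Q_j=\sum_{i=l}^{G-1}1_{\Omega_i}b_{i-j}+o(1)$, where
$$b_a=\frac{\omega2^{-a}}{4\rho(2\pi)^d}\int\Pi_a(\xi)^2\big[\hat\chi_{j+1}(\xi/r_j)^2-\hat\chi_j(\xi/r_j)^2\big]d\xi,\qquad\Pi_a(\xi)=\frac{\hat H_{j+a+1,G}(\xi/r_j)}{2^{G-j-a-1}}.$$
The bracket is at most $C|\xi|^2(1+|\xi|)^{-d-3}$, and $|\Pi_a|\le C$. For $a<0$, Lemma 3.4(i) and $r_i/r_{i+1}\ge2^{1/(d+1/2)}$ also give $|\Pi_a(\xi)|\le C2^a(1+|\xi|^{-d-1/2})$. Combining the two bounds,
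$$2^{-a}\Pi_a(\xi)^2\le C2^{-|a|/(2d+1)}(1+|\xi|^{-d-1})\qquad\text{for all }a.$$

Dominated convergence therefore applies jointly in $a$ and $\xi$, along any sequence of typical indices with $\rho$ convergent. We have $\Pi_a(\xi)\to\Pi((\rho2^a)^{-1/d}\xi)$. The bracket tends to $\Psi(2^{-1/d}\xi)-\Psi(\xi)$, where $\Psi(\xi)=\prod_{m\ge0}\hat\beta(2^{-m/d}\xi)^2$. After a change of variables,
$$\sum_ab_a\to\frac\omega{4(2\pi)^d}\int\Pi(\xi)^2\sum_{a\in\mathbb Z}\Big[\Psi\big((\rho2^{a-1})^{1/d}\xi\big)-\Psi\big((\rho2^a)^{1/d}\xi\big)\Big]d\xi=c_d,$$
because the inner sum telescopes to $1$. So $\bar Q_j\le C/K_j$ always, and $\bar Q_j=(c_d+o(1))/K_j$ on $\Omega_G$, uniformly in typical $j$.

*Step 4: summation.* View $I_{j,v}$ as a martingale indexed by the individual new points. Its increments and its total conditional variance are both $\lesssim1/K$. Burkholder's inequality [11, Theorem 2.11] bounds its fourth moment by a constant times the expected squared conditional variance plus the expected fourth power of the largest increment. Hence $\mathbb EQ_j^2\lesssim K^{-2}$.

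The variable $Q_j-\bar Q_j$ is $\mathcal F_{G(j)}$-measurable and centered given $\mathcal F_{l(j)}$. It is therefore correlated with only $O(\log K_j)$ earlier ones. Every deterministic partial sum of these variables over typical $j<J$ has variance at most $\sum_{j<J}K_j^{-2+o(1)}$, which tends to $0$.

The partial sums also tend to $0$ uniformly, in probability. To see this, split the indices into $O(1/\varepsilon)$ consecutive blocks with $\sum1/K_j\le\varepsilon$ in each. Then use $Q_j\ge0$ and $0\le\bar Q_j\le C/K_j$ within each block. We may thus stop the sums at $\tau$.

Finally, $D_j=\rho+o(1)$ by Equation 3.15 and Theorem 3.5. On squaring and summing Equation 3.16, the error terms are bounded by a variable of mean $O(\sum_{j<J}K_j^{-1-\eta})=o(1)$. This proves the second assertion. □

We can now prove the main theorem.

**Theorem 3.7.** *Let $S_0$ be an i.i.d. sample of size $n$ from a law $P$ with a density on $\mathbb R^d$. Assume Equation 2.1, $K_0\to\infty$, $K_0/n\to0$ and $\sum_g1/K_g\to\Sigma\in[0,\infty]$. Then, with $c_d$ as in Equation 3.13,*
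$$d_{TV}(\mu_\infty,P)\to2\Phi\big(\tfrac12\sqrt{c_d\Sigma}\big)-1\quad\text{in probability}.$$

*Proof.* Fix a Lebesgue point $x$ with $f(x)>0$. Suppose that $\sum_{j<J}1/K_j\to\Sigma'<\infty$, and put $\sigma^2=c_d\Sigma'$.

Use the filtration generated by the whole run and $V_0,\dots,V_{j-1}$. The variables $\Delta_j=D_{j+1}/D_j-1$, for $j<\tau$, are martingale differences with conditional variances $\sigma_j^2$. Let $\tau'$ be the minimum of $\tau$ and the first $j$ at which
$$\sup_v|D_{j,v}/D_j-1|>L_0^{-1/3}\quad\text{or}\quad\sum_{i\le j}\sigma_i^2>\sigma^2+1.$$
By Lemma 3.6, $\mathbb P(\tau'=\tau)\to1$. The martingale $\sum(\Delta_i^2-\sigma_i^2)$ stopped at $\tau'$ has variance $O(L_0^{-2/3})$. Taylor's formula therefore gives, uniformly in $j\le\tau'$,
$$\log\frac{D_j}{f(x)}=\sum_{i<j}\Delta_i-\frac12\sum_{i<j}\sigma_i^2+o_{\mathbb P}(1).$$
The first sum has variance at most $\sigma^2+1$, whatever $\Lambda$ is. By Doob's inequality, $\limsup_n\mathbb P(\tau<J)\to0$ as $\Lambda\to\infty$. The variables $D_j$ do not depend on $\Lambda$, so we may let $\Lambda\to\infty$ slowly with $n$. Then $\mathbb P(\tau'=J)\to1$ and $\sum_{j<\tau'}\sigma_j^2\to\sigma^2$ in probability.

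A martingale whose increments are uniformly $o(1)$, and whose total conditional variance tends to $\sigma^2$ in probability, is asymptotically $N(0,\sigma^2)$ [11, Corollary 3.1]. Every subsequence has a further subsequence along which the convergences above hold conditionally on the run, almost surely. Hence the conditional law of $\log(D_J/f(x))$ tends in probability to $N(-\sigma^2/2,\sigma^2)$. A Gaussian integral gives
$$\mathbb E\big[\min(1,D_J/f(x))\,\big|\,\text{run}\big]\to2\Phi(-\sigma/2)\quad\text{in probability}.$$

If $\Sigma<\infty$, take $J=\infty$. If $\Sigma=\infty$, a finite $J$ can be chosen for any prescribed $\Sigma'>0$. In that case, use that $\min(1,D_j/f(x))$ is a supermartingale given the run, and let $\Sigma'\to\infty$. In both cases,
$$\mathbb E\big[\min(f(x),f_\infty(x+\zeta))\,\big|\,\text{run}\big]\to2\Phi\big(-\tfrac12\sqrt{c_d\Sigma}\big)f(x)\quad\text{in probability},$$
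where $\zeta=Y_\infty-x$ has a law that does not depend on $x$.

Integrate over $x$ and use dominated convergence. Since $|\zeta|\le Cr_0\to0$ and translation is continuous in $L^1$, the integral of the left side is
$$\int\min(f,f_\infty)+o(1)=1-d_{TV}(\mu_\infty,P)+o(1).$$
This proves the theorem. □

Theorem 3.7 does not cover a fixed number of neighbors. In that case a stronger conclusion holds.

**Theorem 3.8.** *Let $K_g=K$ for all $g$, and let $S_0$ be any set of $n>K$ distinct points. Then $\mu_\infty$ is almost surely singular with respect to Lebesgue measure.*

*Proof.* Suppose not, and let $y_0$ be large in terms of $d$ and $K$. By Fubini's theorem and Lebesgue's differentiation theorem, there is a point $x$ at which $\mu_\infty$ has a finite positive derivative with positive probability. Put
$$\phi_g(z)=(1-2^{g/d}|z-x|/b)_+^d,\qquad\mathcal E_g=\{y_0<N_g\mu_\infty(\phi_g)<1.01y_0\}.$$
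For a suitable $b>0$, the event $\mathcal E$ that $\mathcal E_g$ holds for all large $g$ has positive probability.

By Lévy's zero–one law, $\mathbb P(\mathcal E_g\mid\mathcal F_{g+a})\to1$ almost surely on $\mathcal E$, for each fixed $a\ge0$. Equation 3.2 and Markov's inequality then force, on $\mathcal E$ and for all large $g$,
$$0.9y_0<2^{-a}\nu_{g+a}(\phi_g)<1.1y_0\qquad(a=0,1,d).\tag{3.18}$$

We have $\phi_{g-d}\ge2^{-d}$ on the support of $\phi_g$. So Equation 3.1 and the case $a=d$ show that $T\nu_g(\operatorname{supp}\phi_g)$ stays bounded on $\mathcal E$. The conditional probability that round $g$ puts no point in this support is therefore bounded below. By the conditional Borel–Cantelli lemma, $\nu_{g+1}(\phi_g)=\nu_g(\phi_g)$ infinitely often on $\mathcal E$. This contradicts the cases $a=0$ and $a=1$ of Equation 3.18. □

**Corollary 3.9.** *Let $S_0$ be an i.i.d. sample from a law $P$ with a density. Let $K_g=K(2^gn)$, where $K:\mathbb N\to\mathbb N$ is nondecreasing and $\limsup K(2N)/K(N)<2$. Then $d_{TV}(\mu_\infty,P)$ tends in probability to $0$ if $\sum_N1/(NK(N))<\infty$, and to $1$ otherwise. In both cases $\mu_\infty\to P$ weakly in probability. If $P$ has bounded support, the mean of $\mu_\infty$ tends in probability to the mean of $P$.*

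*Proof.* For large $n$, Equation 2.1 holds, and $K(n)/n\to0$. If $K$ is bounded, it is eventually constant and Theorem 3.8 applies. Otherwise, use Theorem 3.7 together with
$$\sum_{N\ge n}\frac1{NK(N)}\le\sum_g\frac1{K_g}\le2\sum_{N>n/2}\frac1{NK(N)}.$$
For compactly supported Lipschitz $\phi$, Equation 3.2 gives $\mathbb E|\mu_\infty(\phi)-\mu_0(\phi)|\le C_\phi(K_0/n)^{1/(2d)}$. Weak convergence follows from the law of large numbers. The last assertion holds because $\mu_\infty$ is supported in the convex hull of $S_0$. □

## 4. Conclusion

Under the stated growth conditions, one series decides whether SMOTE can reuse its own output indefinitely. For large $K$, each doubling adds a variance of about $c_d/K$ to the logarithm of the local density, however large the data set already is. If these variances have a vanishing sum, the limit recovers every density in total variation. If their sum diverges, the limit becomes asymptotically singular to the true distribution, although no real observation is ever discarded.

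The results concern the limit of infinitely many doublings, and they give no rate in $n$. For unbounded $K$ with a divergent series, we prove that the distance tends to $1$, but not that the limit is singular for each fixed $n$. Rates for smooth densities, the Hausdorff dimension of the limit for fixed $K$, and the effect on trained classifiers are not addressed here.
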